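\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\IRF}{\mathrm{IRF}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionG}{Assumption 3$'$}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Nonlinearity Identifies Structural Shocks:\\ Impulse Response Analysis without Ordering, Instruments or Invertibility}
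\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract:} This paper shows that a structural shock with nonlinear effects is identified by that nonlinearity. We study moving averages of infinite order in which independent, unobserved, sub-Gaussian shocks act additively through unknown response functions, on top of an unknown linear process. Under explicit nondegeneracy conditions, the law of the data determines the number of nonlinear shocks, their distributions, and their impulse responses at every horizon. The shocks may be Gaussian and may outnumber the observed series. No recursive ordering, instrument, volatility regime or invertibility condition is used. The same argument removes the block-recursive restriction from state-dependent autoregressions with a nonlinear impact effect, and it yields consistent impulse response estimates without bounded support. An example shows that the result fails for shocks with exponential tails.
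\end{quote}

\section{Introduction}

In a linear Gaussian time series model, the data determine the mean and the autocovariances and nothing else. Shocks can be rotated and moving average roots can be flipped, so impulse response functions (IRFs) must be identified from outside information. This is usually an ordering of the variables or an instrument, often together with the assumption that shocks can be recovered from current and past data.

Nonlinear impulse response analysis has inherited these restrictions. \citet{GHKP21} take the shock of interest to be observed, or to be the innovation of a predetermined variable. \citet{Ballarin} keeps this block-recursive structure and estimates the response functions nonparametrically. He notes that few identification schemes carry over to nonlinear models, and that his results apply to the nonlinear moving averages of \citet{DFGS} and \citet{FGMS} if the shock is observed. This is a demanding condition: narrative series, such as the one used by \citet{TT16}, may contain measurement error and other shocks. It is thus natural to ask whether sign and size effects can be learned at all when the shock is hidden.

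In this paper we prove that they can. Our model has any finite number of independent shocks that act additively, through an unknown function at each horizon. The rest of the economy is a linear process driven by any finite number of further shocks, plus an arbitrary stationary Gaussian process. Theorem~\ref{thm:main} states that the law of the observed series determines how many nonlinear shocks there are, how each is distributed, and all of their response functions. The result holds when every shock is Gaussian and only one series is observed. In that case, the linear version of the model leaves even the existence of a given shock undetermined.

The proof has three parts. First, we show that the complex zeros of the Laplace transform of the data can be assigned to the date of the shock that produced them. This takes the place of invertibility. Second, the zeros due to linear shocks are recognized and removed. Zeros carry no information on Gaussian factors, so an ambiguity in second moments remains. The third part shows that curvature of the responses eliminates this ambiguity, and then separates the shocks from each other.

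The result has limits. Shocks must enter additively, be sub-Gaussian, and move some combination of the variables monotonically on impact. Different nonlinear shocks must propagate differently. We obtain a consistent estimator, but no rate of convergence.

\paragraph{Literature Review.}
In linear models, independent shocks are identified by non-Gaussianity \citep{Comon,LMS17}, also without invertibility \citep{GMR20}. Under unrestricted nonlinearity, independence identifies essentially nothing \citep{HP99,KPM25,GL25}. Recent positive results for nonlinear structural autoregressions add other information. \citet{DM26} obtain identification up to an orthogonal matrix, which further restrictions must fix. \citet{Virolainen} uses an auxiliary variable that shifts the shock distributions, and \citet{NN26} combines non-Gaussianity with a post-nonlinear mixture. These approaches recover the shocks as functions of the data, which is generally impossible in our model. In signal processing, \citet{PPH95} identify the linear filters of certain finite-order polynomial systems with one unobserved input.

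Our method is closest to \citet{GLL22}, who identify a multivariate signal from the zeros of its Laplace transform; see also \citet{LB87} and \citet{Halva21}. We borrow their idea of tracking zeros that persist along a whole hyperplane. They require noise with independent blocks and a signal with tails strictly lighter than Gaussian, whereas our noise is correlated across dates and variables and our shocks may be Gaussian. \citet{SH13} show that nonlinearity identifies a static regression with independent measurement errors, and \citet{Hoyer} show that it identifies the direction of an additive noise model. Our Lemma~\ref{lem:rigid} is a relative of the Gaussian case of the latter result. Finally, \citet{LMML23} identify noiseless static additive maps under a rank condition on first and second derivatives. The last step of our proof, Lemma~\ref{lem:match}, is a finite-difference version of their argument.

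\paragraph{}
Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} states the identification results, and Section~\ref{sec:irf} treats estimation of impulse responses. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs. We write $\top$ for transposition without conjugation, a dot for the derivative of a function of one variable, $\eqd$ for equality in law, and $\varphi$ for the standard normal density in any dimension. A function is piecewise $C^1$ if it is continuous, and is $C^1$ except at finitely many kinks, where its derivative has one-sided limits.

\section{Model Framework}\label{sec:model}

\subsection{General Model}

We observe a process $Z_t\in\R^d$, $d\ge1$, of the form
\begin{equation}\label{eq:model}
Z_t=\mu+\sum_{j=1}^{m}\sum_{h=0}^{\infty}\Gamma_{j,h}(\epsilon_{j,t-h})+N_t,
\qquad
N_t=\sum_{l=1}^{q}\sum_{h=0}^{\infty}b_{l,h}\,\eta_{l,t-h}+W_t .
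\end{equation}
The scalars $\epsilon_{j,t}$ are the \emph{nonlinear shocks}, the scalars $\eta_{l,t}$ are the \emph{linear shocks}, and $W_t$ is Gaussian. Everything on the right-hand side is unknown, including the integers $m,q\ge0$.

\begin{example}[Nonlinear impact model]\label{ex:impact}
Let $A(L)$ define a stable vector autoregression, and let
\[
Z_t=c+A(L)Z_{t-1}+\sum_{j=1}^m\sum_{k=0}^pG_{j,k}(\epsilon_{j,t-k})+B\eta_t .
\]
Inverting the autoregressive part gives \eqref{eq:model}. The monetary policy specification of \citet{Ballarin} has this form with $m=1$ and with first equation $X_t=\epsilon_{1,t}$. We do not need such an equation.
\end{example}

\begin{example}[Nonlinear moving average]\label{ex:ma}
The models of \citet{DFGS} and \citet{FGMS} have, up to constants, $\Gamma_{j,h}(e)=\beta_{j,h}\,e+c_{j,h}F_j(e)$, with one nonlinear shock and a known transformation $F_1$. Here there may be several such shocks, each with its own unknown $F_j$.
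\end{example}

\begin{example}[Contaminated narrative series]
Let the first component of $Z_t$ be $X_t=\epsilon_{1,t}+N_{1,t}$. The error $N_{1,t}$ may be serially correlated, and may load on the linear shocks that drive the other variables. Then $X_t$ is neither the shock nor a valid instrument for it.
\end{example}

\subsection{Structural Framework}

\begin{assumption}\label{as:shocks}
(i) The sequences $\{\epsilon_{j,t}\}_t$, $\{\eta_{l,t}\}_t$ and $\{W_t\}_t$ are mutually independent. Each shock sequence is i.i.d., centered and sub-Gaussian, $\{W_t\}$ is a centered stationary Gaussian process (possibly zero), and $\sum_h\|b_{l,h}\|<\infty$.
(ii) The support of $\epsilon_{j,t}$ is a closed interval $I_j$, bounded or not, and $\epsilon_{j,t}$ has a density that is bounded away from zero on compact subsets of the interior of $I_j$.
\end{assumption}

We drop linear shocks that have no effect and re-date the others so that $b_{l,0}\neq0$. This does not change the process.

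\begin{assumption}\label{as:resp}
Each $\Gamma_{j,h}:I_j\to\R^d$ is piecewise $C^1$ and Lipschitz with constant $\ell_h$, where $\sum_h\ell_h<\infty$, and $\E\,\Gamma_{j,h}(\epsilon_{j,t})=0$. For each $j$ there is $a_j\in\R^d$ such that $a_j^\top\Gamma_{j,0}(e)=e$.
\end{assumption}

The last requirement is a unit-effect normalization: the shock is measured by its impact on some combination of the variables. The vector $a_j$ need not be known, and all other shocks may move $a_j^\top Z_t$ on impact.

The remaining assumptions concern the \emph{response curves}
\[
\gamma_j^H(e):=\big(\Gamma_{j,0}(e)^\top,\dots,\Gamma_{j,H}(e)^\top\big)^\top\in\R^{d(H+1)} .
\]

\begin{definition}
A curve $\gamma:I\to\R^r$ is \emph{strictly nonlinear} if for every $b\in\R^r\setminus\{0\}$ there is $e_0\in I$ such that $\dist(\gamma(e_n)-\gamma(e_0),\R b)\to0$ implies $e_n\to e_0$.
\end{definition}

In words, each direction has a line that meets the curve once and otherwise keeps away from it. This excludes straight lines, and also periodic curves such as $(e,\sin e)$ on $\R$.

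\begin{assumption}\label{as:nl}
For all large $H$, each $\gamma_j^H$ is strictly nonlinear.
\end{assumption}

When the linear part of the model is Gaussian, any departure from linearity will do.

\begin{assumptionG}
$q=0$, and for each $j$ some $\Gamma_{j,h}$ is not affine.
\end{assumptionG}

\begin{definition}
The \emph{slope set} $\mathcal S(\gamma)$ of a curve is the closure of the set of difference quotients $(\gamma(e)-\gamma(e'))/(e-e')$, $e\ne e'$. Curves $\gamma_1,\dots,\gamma_m$ are \emph{separated} if, for all choices of $s_j,s_j'\in\mathcal S(\gamma_j)$, the sum of the subspaces $\spn\{s_j,s_j'\}$, $1\le j\le m$, is direct.
\end{definition}

\begin{assumption}\label{as:sep}
For all large $H$, the curves $\gamma_1^H,\dots,\gamma_m^H$ are separated.
\end{assumption}

Assumption~\ref{as:sep} is empty when $m\le1$, and it does not involve the linear shocks. It compares entire response paths, so it places no bound on $m$ in terms of $d$. The next result gives ways to verify Assumptions~\ref{as:nl} and~\ref{as:sep}.

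\begin{proposition}\label{prop:verify}
Let Assumptions~\ref{as:shocks} and \ref{as:resp} hold.
\begin{itemize}
\item[(i)] Shock $j$ satisfies Assumption~\ref{as:nl} if some finite linear combination of the components of its response functions is strictly convex, or equals $\max(0,e)$ up to a constant.
\item[(ii)] Assumption~\ref{as:sep} holds if $\Gamma_{j,h}(e)=\sum_{k=1}^{K}c_{j,k,h}F_{j,k}(e)$ for scalar functions $F_{j,k}$, and the $mK$ sequences $(c_{j,k,h})_{h\ge0}$ are linearly independent.
\item[(iii)] Let the $I_j$ be compact and the $\Gamma_{j,h}$ be $C^2$. Select $6m$ variable--horizon pairs with $h\ge1$. For each pair and each shock, add a centered polynomial of degree at most three to the response function. For Lebesgue-almost all coefficients, Assumptions~\ref{as:nl} and \ref{as:sep} hold, whatever the remaining responses are.
\end{itemize}
\end{proposition}

Parts (i) and (ii) cover Example~\ref{ex:ma} with the usual censoring transformation, or with the square of a bounded shock. By part (iii), both assumptions are generic among smooth nonparametric models with bounded shocks, for any $m$ and $d$. In Example~\ref{ex:impact} this applies as soon as $pd\ge6m$.

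\subsection{Structural Nonlinear Impulse Responses}

Let $\rho:\R\to[0,1]$ be continuous, with $e+\delta\rho(e)\in I_j$ for all $e\in I_j$. Replacing $\epsilon_{j,t}$ by $\epsilon_{j,t}+\delta\rho(\epsilon_{j,t})$ changes the mean of $Z_{t+h}$ by
\begin{equation}\label{eq:irf}
\IRF_{j,h}(\delta)=\E\big[\Gamma_{j,h}(\epsilon_{j,t}+\delta\rho(\epsilon_{j,t}))-\Gamma_{j,h}(\epsilon_{j,t})\big].
\end{equation}
For bounded shocks this is the relaxed response of \citet{Ballarin}. If $I_j=\R$ we may take $\rho\equiv1$, which gives the ordinary unconditional IRF for every $\delta\in\R$.

\section{Identification}\label{sec:id}

Throughout, a tilde marks the objects of a second model of the form \eqref{eq:model}.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Consider two models that satisfy Assumptions~\ref{as:shocks}, \ref{as:resp} and \ref{as:sep}, and that both satisfy Assumption~\ref{as:nl} or both satisfy Assumption~3$'$. Suppose they give $\{Z_t\}$ the same law. Then $m=\tilde m$ and, after relabeling the shocks, there are monotone bi-Lipschitz bijections $\tau_j:\tilde I_j\to I_j$ such that
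\[
\tau_j(\tilde\epsilon_{j,t})\eqd\epsilon_{j,t}
\qquad\text{and}\qquad
\tilde\Gamma_{j,h}=\Gamma_{j,h}\circ\tau_j\quad\text{for all }h\ge0 .
\]
Moreover, $\mu=\tilde\mu$ and $\{N_t\}\eqd\{\tilde N_t\}$. If $a_j=\tilde a_j$, then $\tau_j$ is the identity and the impulse responses \eqref{eq:irf} to shock $j$ are the same in both models.
\end{theorem}

Only the names of the shocks and their units of measurement are left to the researcher. Since $m$ is identified, the theorem also distinguishes nonlinearity from non-Gaussianity: a model with $m\ge1$ that satisfies Assumptions~\ref{as:shocks}--\ref{as:sep} cannot be imitated by a purely linear model of the form \eqref{eq:model}, however many sub-Gaussian shocks the latter has.

\begin{remark}[Tails]
The theorem is false if the shocks are only required to have exponential tails. Let $V_1,V_2$ be independent standard exponential variables. Then $\epsilon=\log(V_1/V_2)$ and $\eta=\log(V_1+V_2)$ are independent, and
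\[
\begin{pmatrix}\log V_1\\ \log V_2\end{pmatrix}
=\begin{pmatrix}\epsilon-\log(1+\exp\epsilon)\\ -\log(1+\exp\epsilon)\end{pmatrix}
+\begin{pmatrix}1\\1\end{pmatrix}\eta .
\]
After centering, i.i.d.\ draws of this vector have one representation with $m=0$ and another with $m=1$ and $a_1=(1,-1)^\top$. Both satisfy Assumptions~\ref{as:shocks}--\ref{as:sep} apart from sub-Gaussianity. The same function appears in the exceptional case of \citet{SH13}.
\end{remark}

\begin{remark}[Nondegeneracy]
Let $\eta_t=\pm2\pi$ with equal probability. In $Z_t=\epsilon_t+\sin\epsilon_{t-1}+\eta_t$ with Gaussian $\epsilon_t$, the linear shock can be absorbed into $\epsilon_t$. Hence Assumption~\ref{as:nl} cannot be replaced by ``not affine'' when $q>0$ is allowed. Similarly, $\eta_t$ can be absorbed into either of two shocks with response curves $(e,\sin e)$ and $(e,2\sin e)$. Hence Assumption~\ref{as:sep} cannot be dropped under Assumption~3$'$.
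\end{remark}

\subsection{Steps of the Argument}

The theorem follows from three propositions. Fix $H$, put $r=d(H+1)$ and $\gamma_j=\gamma_j^H$, and let $b_l\in\R^r$ stack $b_{l,0},\dots,b_{l,H}$. For $z\in\C^r$ and $\zeta\in\C$, define
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Phi_j(z)=\E\exp\big(z^\top\gamma_j(\epsilon_j)\big),\qquad
\phi_l(\zeta)=\E\exp(\zeta\eta_l),\\
\Psi(z)=\prod_{j=1}^m\Phi_j(z)\prod_{l=1}^q\phi_l(b_l^\top z).
\end{gathered}
\end{equation}
Thus $\Psi$ is the Laplace transform of the path generated by all the shocks of a single date.

\begin{proposition}[Separating dates]\label{prop:dates}
If two models satisfy Assumptions~\ref{as:shocks} and \ref{as:resp} and give $\{Z_t\}$ the same law, then for each $H$ there is a real symmetric matrix $M_0$ such that
\begin{equation}\label{eq:dates}
\Psi(z)=\exp(z^\top M_0z/2)\,\tilde\Psi(z),\qquad z\in\C^r .
\end{equation}
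\end{proposition}

The other two propositions are static. Call $(\gamma,\epsilon)$ a \emph{component} if $\epsilon$ is centered, sub-Gaussian and satisfies Assumption~\ref{as:shocks}(ii), and $\gamma:I\to\R^r$ is Lipschitz and piecewise $C^1$, with $\E\gamma(\epsilon)=0$ and $a^\top\gamma(e)=e$ for some $a$. Notation \eqref{eq:Psi} applies to any finite family of components, nonzero vectors $b_l$ and centered sub-Gaussian variables $\eta_l$.

\begin{proposition}[Removing linear shocks]\label{prop:linear}
If two such families satisfy \eqref{eq:dates} and all their curves are strictly nonlinear, then there is a real symmetric matrix $M$ such that
\begin{equation}\label{eq:core}
\prod_{j=1}^m\Phi_j(z)=\exp(z^\top Mz/2)\prod_{k=1}^{\tilde m}\tilde\Phi_k(z),\qquad z\in\C^r .
\end{equation}
\end{proposition}

\begin{proposition}[Separating shocks]\label{prop:shocks}
Suppose two families of components satisfy \eqref{eq:core}, no curve is affine, and the curves of each family are separated. Then $M=0$ and $m=\tilde m$. After relabeling, there are monotone bi-Lipschitz bijections $\tau_j:\tilde I_j\to I_j$ with $\tau_j(\tilde\epsilon_j)\eqd\epsilon_j$ and $\tilde\gamma_j=\gamma_j\circ\tau_j$.
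\end{proposition}

The matrix $M$ measures how much Gaussian variation the two models allocate differently between the nonlinear shocks and the rest. It may a priori be indefinite. In a linear Gaussian model nothing forces it to vanish, which is the classical identification problem.

\subsection{State-Dependent Models}

The static propositions can also be applied conditionally on the past. Let $S_{t-1}$ stack $Z_{t-1},\dots,Z_{t-p}$, and consider a stationary process
\begin{equation}\label{eq:markov}
Z_t=G(\epsilon_t,S_{t-1})+B(S_{t-1})\,\eta_t .
\end{equation}
Here $(\epsilon_t,\eta_t)$ is independent of the past, its entries satisfy Assumption~\ref{as:shocks} with $m=1$, and the first component of $G(e,s)$ is $g_1(s)+e$. With independent innovations, the general model of \citet{Ballarin} is the case in which $g_1$ is affine and $B$ is constant with a zero first row. That zero row is the block-recursive restriction.

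\begin{corollary}\label{cor:markov}
Consider the models \eqref{eq:markov} in which $G(\cdot,s)$ is Lipschitz, piecewise $C^1$ and strictly nonlinear for almost every state $s$. Within this class, the law of $\{Z_t\}$ determines the law of $\epsilon_t$ and, for almost every $s$, the function $G(\cdot,s)$ and the law of $B(s)\eta_t$. If the law of $\epsilon_t+\delta\rho(\epsilon_t)$ is absolutely continuous with respect to that of $\epsilon_t$, it also determines the law of the shocked path, and hence the IRF whenever this exists.
\end{corollary}

Here ``almost every'' refers to the stationary law. The last condition holds for all $\delta$ when $I=\R$ and $\rho\equiv1$. With a nonlinear impact effect, block-recursiveness is therefore an overidentifying restriction.

\section{Impulse Response Analysis}\label{sec:irf}

Given Theorem~\ref{thm:main}, consistent estimation follows from a standard minimum distance argument.

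\begin{assumption}\label{as:est}
The set $\Theta$ is a compact metric space of models with $m$ nonlinear shocks, all normalized by the same vector $a$. Its models satisfy Assumptions~\ref{as:shocks}, \ref{as:resp} and \ref{as:sep}, and they all satisfy Assumption~\ref{as:nl} or all satisfy Assumption~3$'$. The response functions are defined on $\R$, with Lipschitz constants $\ell_h$ common to $\Theta$, and $\E|\epsilon_j|$ is bounded on $\Theta$. Each value $\Gamma_{j,h}(e)$ is continuous in $\theta$. The laws of the $\epsilon_j$ and the finite-dimensional laws of $\{\mu+N_t\}$ are weakly continuous in $\theta$.
\end{assumption}

The set $\Theta$ may be infinite-dimensional. For instance, take $m=1$ and $q=0$, let $\epsilon_1$ be Gaussian with variance in a compact subset of $(0,\infty)$, and bound $\mu$ and the variance of $W_t$. Allow all centered, normalized responses for which $\Gamma_{1,h}$ and $\dot\Gamma_{1,h}$ are $\ell_h$-Lipschitz and $\|\dot\Gamma_{1,1}(1)-\dot\Gamma_{1,1}(0)\|\ge c>0$. This set is compact by the Arzel\`a--Ascoli theorem and a diagonal argument.

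Let $c_k(\cdot\,;\theta)$ be the characteristic function of $(Z_1,\dots,Z_k)$ under $\theta$. Let $\hat c_k$ be its empirical counterpart, computed from the $n-k+1$ windows in a sample of size $n$, with $\hat c_k=0$ for $k>n$. Define
\[
\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}\|\hat c-c(\theta)\|_*,
\qquad
\|c\|_*^2:=\sum_{k\ge1}2^{-k}\int_{\R^{dk}}|c_k(w)|^2\varphi(w)\,dw .
\]

\begin{theorem}\label{thm:est}
Let Assumption~\ref{as:est} hold, and let $\{Z_t\}$ be ergodic and generated by $\theta_0\in\Theta$. Fix a shock $j$ and $D>0$ such that $e+\delta\rho(e)\in I_j$ for all $e\in I_j$ and $|\delta|\le D$. Then, almost surely,
\[
\min_{1\le k\le m}\ \sup_{|\delta|\le D}\ \sum_{h=0}^\infty
\big\|\IRF_{k,h}(\delta;\hat\theta_n)-\IRF_{j,h}(\delta;\theta_0)\big\|\longrightarrow0 .
\]
\end{theorem}

The minimum over $k$ accounts for labeling. When $I_j=\R$, the result covers unrelaxed shocks of any fixed size.

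\section{Conclusion}\label{sec:concl}

In additive structural models with sub-Gaussian shocks, nonlinearity is a source of identification. Shocks with strictly nonlinear and separated responses are determined by the law of the data, together with their sign and size effects. This remains true when they are Gaussian, cannot be recovered from the observations, and are mixed with an unknown linear process.

We have not studied how accurate such estimates can be. Related deconvolution problems have logarithmic minimax rates \citep{GLL22}, and identification must weaken as the responses approach linearity. Rates, and inference that is robust to weak nonlinearity, remain open. So does the range of tails between the Gaussian case, where Theorem~\ref{thm:main} holds, and the exponential case, where it fails.

\newpage
\appendix
\begin{center}{\Large APPENDIX}\end{center}

\section{Proofs}

\paragraph{Entire Functions.}
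We use two standard facts. First, if $\xi$ is centered and sub-Gaussian, then $\zeta\mapsto\E\exp(\zeta\xi)$ is entire and bounded in modulus by $\exp(C|\zeta|^2)$. By Hadamard's factorization theorem \citep[Chapter XI]{Conway}, two nonzero entire functions of order at most two with the same zeros, counted with multiplicity, differ by a factor $\exp(P)$, where $P$ is a polynomial of degree at most two. Comparing derivatives at the origin, we obtain the following for centered sub-Gaussian $\xi$ and $\tilde\xi$ whose transforms have the same zeros:
\begin{equation}\label{eq:hadamard}
\E\exp(\zeta\xi)=\exp\big\{\zeta^2(\operatorname{Var}\xi-\operatorname{Var}\tilde\xi)/2\big\}\,\E\exp(\zeta\tilde\xi).
\end{equation}

Second, let $F\not\equiv0$ be an entire function of several variables, and let $\mathcal H=\{z:b^\top z=c\}$ be a complex hyperplane. Write $\ord_{\mathcal H}F$ for the largest $k$ such that $F(z)/(b^\top z-c)^k$ is entire. It equals zero if and only if $F$ does not vanish identically on $\mathcal H$. It is additive over finite products, because a product of nonzero entire functions on $\mathcal H$ is nonzero.

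\subsection{Proposition~\ref{prop:dates}}

\begin{proof}
In this proof, treat each linear shock as one more shock, with responses $\Gamma_h(e)=b_{l,h}e$. As $b_{l,0}\ne0$, every shock then has a vector $a$ with $a^\top\Gamma_0(e)=e$. Enlarge $\ell_h$ so that it bounds the $\|b_{l,h}\|$ too. Centering gives $\|\Gamma_h(e)\|\le\ell_h(|e|+\E|\epsilon|)$, so the series in \eqref{eq:model} converge in sub-Gaussian norm.

Fix a real vector $v=(v_0,\dots,v_H)$ with $v_t\in\R^d$. Let $\sigma v=(v_1,\dots,v_H,0)$, and set
\[
P_v(\zeta)=\prod_{s=0}^H\Psi(\zeta\,\sigma^sv).
\]
We claim that the law of $\{Z_t\}$ determines the zeros of $P_v$ and their multiplicities. For $T\ge1$, $w=(w_{-T},\dots,w_{-1})\in\C^{dT}$ and $\zeta\in\C$, this law determines the entire function
\[
L_T(w,\zeta)=\E\exp\Big(\sum_{t=-T}^{-1}w_t^\top Z_t+\zeta\sum_{t=0}^Hv_t^\top Z_t\Big).
\]
By independence, $L_T$ is a finite product of entire factors of four kinds. Fix $\zeta_0\in\C$ and let $\mathcal H=\{\zeta=\zeta_0\}$.
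\begin{itemize}
\item[(1)] The term $\mu+W_t$ contributes the exponential of a polynomial, which has no zeros.
\item[(2)] The shocks dated $0,\dots,H$ contribute $P_v(\zeta)$. Its order along $\mathcal H$ is the multiplicity of $\zeta_0$ as a zero of $P_v$.
\item[(3)] Each shock $\epsilon$ dated $s\in\{-T,\dots,-1\}$ contributes one factor. Evaluate it at $\zeta=\zeta_0$, $w_s=i\omega a$ with $\omega\in\R$, and $w_t=0$ for $t\ne s$. The result is
\[
\E\Big[\exp(i\omega\epsilon)\exp\Big(\zeta_0\sum_{t=0}^Hv_t^\top\Gamma_{t-s}(\epsilon)\Big)\Big].
\]
This is the Fourier transform of a finite complex measure with a nowhere vanishing density with respect to the law of $\epsilon$. It is not identically zero in $\omega$, so the factor has order zero along $\mathcal H$.
\item[(4)] The shocks dated before $-T$ together contribute one factor. At $(w,\zeta)=(0,\zeta_0)$ it equals $\E\exp(\zeta_0\xi_T)$, where $\xi_T$ has sub-Gaussian norm at most $C\sum_{h>T}\ell_h$. This value tends to one as $T\to\infty$, so the factor has order zero along $\mathcal H$ for large $T$.
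\end{itemize}
The multiplicity of $\zeta_0$ as a zero of $P_v$ therefore equals $\lim_{T\to\infty}\ord_{\mathcal H}L_T$, which proves the claim.

Since $\sigma^{H+1}v=0$, we have $P_v(\zeta)=\Psi(\zeta v)P_{\sigma v}(\zeta)$. Applying the claim to $v$ and to $\sigma v$ shows that $\Psi(\zeta v)$ and $\tilde\Psi(\zeta v)$ have the same zeros in $\zeta$. By \eqref{eq:hadamard}, identity \eqref{eq:dates} holds at $z=v$, with $M_0$ the difference between the covariance matrices associated with $\Psi$ and $\tilde\Psi$. It holds for all real $v$, and so for all $z\in\C^r$.
\end{proof}

\subsection{Proposition~\ref{prop:linear}}

\begin{proof}
Fix a real unit vector $b$ and $c\in\C$, and let $\mathcal H=\{z:b^\top z=c\}$. We first show that $\ord_{\mathcal H}\Phi_j=0$. Let $\Pi$ be the orthogonal projection onto $b^\perp$ and put $f(e)=\exp(c\,b^\top\gamma_j(e))$. As a function of real $w\in b^\perp$, $\Phi_j(cb+iw)$ is the Fourier transform of the finite complex measure
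\[
\kappa(A)=\E\big[f(\epsilon_j)\,\mathbf 1\{\Pi\gamma_j(\epsilon_j)\in A\}\big].
\]
Take $e_0$ from the definition of strict nonlinearity, and let $A$ be a small open ball around $\Pi\gamma_j(e_0)$. The event $\{\Pi\gamma_j(\epsilon_j)\in A\}$ has positive probability. If the ball is small enough, this event forces $\epsilon_j$ so close to $e_0$ that $|f(\epsilon_j)-f(e_0)|\le|f(e_0)|/2$. Then $\kappa(A)\ne0$, so $\Phi_j$ does not vanish identically on $\mathcal H$.

If $b_l$ is not parallel to $b$, then $b_l^\top z=0$ for some $z\in\mathcal H$, and so $\phi_l(b_l^\top z)$ also has order zero along $\mathcal H$. Write the product of the factors with $b_l$ parallel to $b$ as $\Lambda_b(b^\top z)$. The function $\Lambda_b$ is the Laplace transform of a centered sub-Gaussian variable, which is zero if there are no such factors. We have shown that $\ord_{\mathcal H}\Psi$ is the multiplicity of $c$ as a zero of $\Lambda_b$, and the same holds for the second family.

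By \eqref{eq:dates}, $\Lambda_b$ and $\tilde\Lambda_b$ have the same zeros. By \eqref{eq:hadamard}, $\Lambda_b(\zeta)=\exp(\beta_b\zeta^2)\tilde\Lambda_b(\zeta)$ for some real $\beta_b$. Canceling these factors from \eqref{eq:dates}, for each of the finitely many directions that occur in either family, gives \eqref{eq:core}.
\end{proof}

\subsection{Proposition~\ref{prop:shocks}}

Throughout this subsection, a \emph{family} is a finite family of independent components whose curves are separated and not affine. Put $I=\prod_jI_j$ and
\[
R(e)=\sum_{j}\gamma_j(e_j),\qquad e\in I .
\]
Each slope set is compact, contains the one-sided derivatives of the curve, and lies in a hyperplane $\{s:a^\top s=1\}$. In particular, slopes are nonzero, and two different slopes of one curve are linearly independent. We can write $R(e)-R(e')=\sum_j(e_j-e_j')s_j$ with $s_j\in\mathcal S(\gamma_j)$. By separation and compactness, the smallest singular value of $[s_1,\dots,s_m]$ is bounded away from zero. Hence $R$ is bi-Lipschitz, and the support of $R(\epsilon)$ is the closed set $R(I)$.

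Call $e$ \emph{regular} if each $e_j$ is interior to $I_j$ and is not a kink. Call two regular points $e,e'$ \emph{transverse} if $\dot\gamma_j(e_j)\neq\dot\gamma_j(e_j')$ for every $j$. Since no curve is affine, every regular point has a transverse partner. For a transverse pair, separation implies that the $2m$ vectors $\dot\gamma_j(e_j),\dot\gamma_j(e_j')$ are linearly independent.

The first lemma reduces the case $M\ne0$ to a special configuration, and the second rules that configuration out.

\begin{lemma}\label{lem:reduce}
Suppose two families satisfy \eqref{eq:core} with $M\ne0$. Then for some $\nu\ge1$ there is a family of $\nu$ components in $\R^\nu\times\R^\nu$, with sum $(X,Y)$, and a random vector $(\xi,\upsilon)$, such that
\begin{equation}\label{eq:two}
(X,\;Y+G_-)\eqd(\xi+G_+,\;\upsilon).
\end{equation}
Here $G_+$ and $G_-$ are standard normal vectors in $\R^\nu$, independent of everything else.
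\end{lemma}

\begin{proof}
An invertible linear change of coordinates preserves all hypotheses, so we may assume that $M=\operatorname{diag}(\mathrm{Id}_{\nu_+},-\mathrm{Id}_{\nu_-},0)$. Split $R(e)=(x(e),y(e),u(e))$ accordingly, and let $E$ be the subspace on which the third block vanishes. Then $\dim E=\nu_++\nu_-$. With independent standard normal $G_\pm\in\R^{\nu_\pm}$, identity \eqref{eq:core} says that
\begin{equation}\label{eq:three}
\big(x(\epsilon),\,y(\epsilon)+G_-,\,u(\epsilon)\big)\eqd\big(\tilde x(\tilde\epsilon)+G_+,\,\tilde y(\tilde\epsilon),\,\tilde u(\tilde\epsilon)\big).
\end{equation}
For regular $e$, define $K_e=E\cap\spn\{\dot\gamma_1(e_1),\dots,\dot\gamma_m(e_m)\}$.

\medskip\noindent\emph{Step 1: $\dim K_e\ge\nu_+$.}
Suppose $k=\dim K_e<\nu_+$. The differential of $R$ at $e$ is injective, so that of $u$ has rank $m-k$. By the implicit function theorem, there is an open neighborhood $O$ of $e$ in which every level set of $u$ lies in a $C^1$ manifold of dimension $k$. The image of such a level set under $x$ is Lebesgue-null in $\R^{\nu_+}$. Thus the $\sigma$-compact set $\{(x(e'),u(e')):e'\in O\}$ has a null section for each value of $u$.

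By \eqref{eq:three}, the conditional law of $x(\epsilon)$ given $u(\epsilon)$ is a Gaussian convolution, and so is absolutely continuous. The set above therefore has probability zero. This contradicts the fact that $\epsilon\in O$ with positive probability.

\medskip\noindent\emph{Step 2: $\nu_+=\nu_-$.}
For a transverse pair, $K_e\cap K_{e'}=\{0\}$. By Step~1, $2\nu_+\le\dim E=\nu_++\nu_-$. Exchanging the two families replaces $M$ by $-M$ and gives $2\nu_-\le\nu_++\nu_-$. Hence $\nu_+=\nu_-=:\nu\ge1$. It follows that $\dim K_e=\nu$ at every regular point, and that $E=K_e\oplus K_{e'}$ for every transverse pair.

\medskip\noindent\emph{Step 3: $E$ is spanned by $\nu$ of the curves.}
Take a transverse pair, and write $t_j=\dot\gamma_j(e_j)$ and $t_j'=\dot\gamma_j(e_j')$. Say that $K_e$ \emph{involves} $j$ if one of its vectors has a nonzero coefficient on $t_j$. We claim that
\begin{equation}\label{eq:involve}
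K_e\text{ involves }j\quad\Longrightarrow\quad t_j'\in E .
\end{equation}
Let $e^*$ be $e$ with its $j$th entry replaced by $e_j'$. Write any $w\in K_{e^*}$ as $w=w_1+w_2$ with $w_1\in K_e$ and $w_2\in K_{e'}$. Comparing coefficients on the $2m$ independent tangent vectors shows that $w_1$ has no $t_j$ term and that $w_2\in\R t_j'$. If $t_j'\notin E$, then $w_2=0$. In that case $K_{e^*}$ consists of vectors of $K_e$ with no $t_j$ term. Both spaces have dimension $\nu$, so they are equal and $K_e$ does not involve $j$. This proves \eqref{eq:involve}.

Suppose $K_e$ involves $j$. Varying $e'$ in \eqref{eq:involve} shows that every value of $\dot\gamma_j$ other than $t_j$ lies in $E$. In particular $t_j'\in K_{e'}$, so $K_{e'}$ involves $j$, and \eqref{eq:involve} with the two points exchanged gives $t_j\in E$. Thus $\dot\gamma_j$ always lies in $E$, and so does the centered curve $\gamma_j$.

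Let $J$ be the set of all $j$ for which $\gamma_j$ takes its values in $E$. We have shown that $K_e=\spn\{t_j:j\in J\}$, and likewise for $e'$. Hence $|J|=\nu$ and $E=\spn\{t_j,t_j':j\in J\}$.

\medskip\noindent\emph{Step 4: conditioning.}
The map $u$ depends only on $(e_j)_{j\notin J}$, and it is injective in these variables. Indeed, if two points $e^1,e^2$ give the same value of $u$, then
\[
\sum_{j\notin J}\big(\gamma_j(e^1_j)-\gamma_j(e^2_j)\big)\in\spn\{t_j,t_j':j\in J\},
\]
and separation forces every term to vanish. So $\sum_{j\notin J}\gamma_j(\epsilon_j)$ is a Borel function of $u(\epsilon)$. Moreover, $u(\epsilon)$ is independent of $(X,Y,0):=\sum_{j\in J}\gamma_j(\epsilon_j)$.

Now condition both sides of \eqref{eq:three} on the third block, at a value where the two conditional laws agree. On the left we obtain a translate of the law of $(X,Y+G_-)$. On the right we obtain some law convolved with that of $(G_+,0)$. Moving the translation to the right gives \eqref{eq:two}.
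\end{proof}

\begin{lemma}\label{lem:rigid}
No family of $\nu\ge1$ components in $\R^\nu\times\R^\nu$ satisfies \eqref{eq:two}.
\end{lemma}

\begin{proof}
Suppose one does. Write $R(e)=(x(e),y(e))$ and $x(e)=\sum_jx_j(e_j)$, so that $(X,Y)=R(\epsilon)$. The vector $\upsilon\eqd Y+G_-$ has all exponential moments. By \eqref{eq:two}, for each $v\in\C^\nu$ the complex measure $A\mapsto\E[\exp(v^\top Y)\mathbf 1\{X\in A\}]$ has Lebesgue density
\begin{equation}\label{eq:pv}
p_v(x)=\exp(-v^\top v/2)\,\E\big[\exp(v^\top\upsilon)\,\varphi(x-\xi)\big].
\end{equation}
This function is jointly continuous in $(v,x)$. In particular, the density $p_0$ of $X$ is continuous, positive and bounded. We show in Steps 1--3 that $Y$ is a function of $X$, and in Step~4 that this function is affine.

\medskip\noindent\emph{Step 1: the map $e\mapsto x(e)$ is open on the interior of $I$.}
For almost every $x$, the function $w\mapsto p_{iw}(x)/p_0(x)$ agrees with the conditional characteristic function of $Y$ given $X=x$ at all rational $w$, and hence at all $w\in\R^\nu$. By L\'evy's continuity theorem, it is the characteristic function of a law $\kappa_x$ for every $x$, and $x\mapsto\kappa_x$ is weakly continuous.

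Let $e^0$ be an interior point with a compact neighborhood $O\subset I$. As $R$ is bi-Lipschitz, there is a continuous, compactly supported function $\chi\ge0$ with $\chi(R(e^0))=1$ and $\chi(R(e))=0$ for $e\notin O$. The measure $A\mapsto\E[\chi(X,Y)\mathbf 1\{X\in A\}]$ is carried by the compact set $x(O)$, and it has the continuous density
\[
p^\chi(x)=p_0(x)\int\chi(x,y)\,\kappa_x(dy).
\]
The map $x(\cdot)$ is Lipschitz and the density of $\epsilon$ is bounded below near $e^0$. This measure therefore gives mass at least $c\lambda^\nu$ to the ball of small radius $\lambda$ around $x(e^0)$. It follows that $p^\chi$ is positive at $x(e^0)$, and hence on a neighborhood of that point. This neighborhood is contained in $x(O)$.

\medskip\noindent\emph{Step 2: the Jacobian has constant sign.}
Let $\Delta(e)=\det[\dot x_1(e_1),\dots,\dot x_\nu(e_\nu)]$. At an interior point, $\Delta$ is nonzero for every choice of one-sided derivatives. Otherwise the corresponding one-sided cube of side $\lambda$, which has probability at least $c\lambda^\nu$, would be mapped by $x(\cdot)$ into a set of volume $o(\lambda^\nu)$. This is impossible because $p_0$ is bounded. The kinks cut the interior of $I$ into finitely many boxes, and $\Delta$ thus has constant sign on each of them.

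Suppose two adjacent boxes have opposite signs. Say that they meet at a kink of the first curve, and take a point $e^0$ in the relative interior of their common face. Near $e^0$ the face is mapped onto a $C^1$ hypersurface, which is a point if $\nu=1$. Choose a $C^1$ function $f$ near $x(e^0)$ that vanishes on this hypersurface and has nonzero gradient. The linear form $w\mapsto\nabla f(x(e^0))^\top w$ is a nonzero multiple of $\det[w,\dot x_2(e^0_2),\dots,\dot x_\nu(e^0_\nu)]$.

Near $e^0$, therefore, the derivative of $f(x(e))$ in $e_1$ has opposite signs on the two sides of the face. As $f(x(e))$ vanishes on the face, it does not change sign near $e^0$. But $f$ takes both signs in every neighborhood of $x(e^0)$, which contradicts Step~1. Hence $\Delta$ has the same sign at all regular points.

\medskip\noindent\emph{Step 3: the map $e\mapsto x(e)$ is injective.}
For $e,e'\in I$ we have $x(e)-x(e')=\sum_j(e_j-e_j')s_j$, where $s_j$ is the average of $\dot x_j$ between $e_j'$ and $e_j$. If $e_j=e_j'$, let $s_j$ be the value of $\dot x_j$ at any interior point that is not a kink. By multilinearity, $\det[s_1,\dots,s_\nu]$ is an average of values of $\Delta$ at regular points. By Step~2 it is nonzero, and injectivity follows.

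\medskip\noindent\emph{Step 4: convexity.}
By Step~3, $Y=g(X)$ for a Borel function $g$. For each real $v$ we then have $p_v(x)=\exp(v^\top g(x))\,p_0(x)$ for almost every $x$. Taking for $v$ the coordinate vectors shows that $g$ has a continuous version. With this version the identity holds for all real $v$ and all $x$.

By \eqref{eq:pv}, $\exp(\|x\|^2/2)\,p_v(x)$ is the Laplace transform in $x$ of a positive measure, so it is log-convex. Thus
\[
x\longmapsto v^\top g(x)+\log p_0(x)+\|x\|^2/2
\]
is convex for every $v\in\R^\nu$. Replace $v$ by $\lambda v$, divide by $\lambda$, and let $\lambda\to\infty$. This shows that $v^\top g$ is convex for every $v$, and so $g$ is affine.

The support $R(I)$ of $(X,Y)$ therefore lies in an affine subspace of dimension $\nu$. But the tangent vectors at a transverse pair span $2\nu$ dimensions, a contradiction.
\end{proof}

\begin{lemma}\label{lem:match}
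If two families satisfy $R(\epsilon)\eqd\tilde R(\tilde\epsilon)$, then $m=\tilde m$ and their components match as stated in Proposition~\ref{prop:shocks}.
\end{lemma}

\begin{proof}
The supports $R(I)$ and $\tilde R(\tilde I)$ coincide. Hence $\tau=R^{-1}\circ\tilde R$ is a bi-Lipschitz bijection from $\tilde I$ onto $I$, and $\tau(\tilde\epsilon)\eqd\epsilon$. Comparing Hausdorff dimensions gives $m=\tilde m$.

Fix $k$, and write points of $\tilde I$ as $(s,t)$, where $s$ is the $k$th coordinate and $t$ collects the others. Additivity of $\tilde R$ gives
\[
\tilde R(s,t)-\tilde R(s',t)=\tilde R(s,t')-\tilde R(s',t').
\]
Substitute $\tilde R=\sum_j\gamma_j\circ\tau_j$. Each side becomes a sum with one chord of each $\gamma_j$, so by separation the identity holds term by term:
\begin{equation}\label{eq:para}
\gamma_j(\tau_j(s,t))-\gamma_j(\tau_j(s',t))=\gamma_j(\tau_j(s,t'))-\gamma_j(\tau_j(s',t')).
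\end{equation}
Applying the normalizing vector of $\gamma_j$ shows that $\tau_j(s,t)=\alpha(s)+\beta(t)$ for continuous functions $\alpha$ and $\beta$.

Suppose neither $\alpha$ nor $\beta$ is constant. Their ranges are then nondegenerate intervals $A$ and $B$ with $A+B=I_j$. Every interior point of $I_j$ is a sum of interior points of $A$ and $B$. For $e$ near such a point and small $\lambda$, identity \eqref{eq:para} gives
\[
\gamma_j(e+2\lambda)-\gamma_j(e+\lambda)=\gamma_j(e+\lambda)-\gamma_j(e).
\]
The continuous function $\gamma_j$ is thus locally affine, and hence affine, which is excluded.

So for each $k$, the function $\tau_j$ depends either only on the $k$th coordinate or not at all on it. It is not constant, so it depends on exactly one coordinate $k(j)$. As $\tau$ is injective, $j\mapsto k(j)$ is onto, and hence a permutation. Relabel so that $k(j)=j$. Each $\tau_j$ is now a bi-Lipschitz bijection between intervals, and is therefore monotone. Finally,
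\[
\sum_j\big\{\gamma_j(\tau_j(s_j))-\tilde\gamma_j(s_j)\big\}=0\qquad\text{on }\tilde I,
\]
so each term is constant. Each constant is zero, because $\tau_j(\tilde\epsilon_j)\eqd\epsilon_j$ and the components are centered.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shocks}]
Lemmas~\ref{lem:reduce} and \ref{lem:rigid} give $M=0$. Then \eqref{eq:core} says that $R(\epsilon)\eqd\tilde R(\tilde\epsilon)$, and Lemma~\ref{lem:match} applies.
\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:markov}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be large. Proposition~\ref{prop:dates} gives \eqref{eq:dates}. Under Assumption~3$'$ this is already \eqref{eq:core}, and under Assumption~\ref{as:nl} it implies \eqref{eq:core} by Proposition~\ref{prop:linear}. In both cases no curve is affine. Proposition~\ref{prop:shocks} then gives $m=\tilde m$ and a relabeling under which $\tilde\gamma_j^H=\gamma_j^H\circ\tau_j$ and $\tau_j(\tilde\epsilon_j)\eqd\epsilon_j$.

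One relabeling occurs for infinitely many $H$. For that relabeling, $\tau_j=a_j^\top\tilde\Gamma_{j,0}$ does not depend on $H$, so the responses match at all horizons. The same formula shows that $\tau_j$ is the identity if $a_j=\tilde a_j$.

Finally, $\mu=\E Z_t=\tilde\mu$, and the nonlinear part of \eqref{eq:model} has the same law in both models. Dividing finite-dimensional Laplace transforms at real arguments gives $\{N_t\}\eqd\{\tilde N_t\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Take two models with the same law. For almost every $s$, they have the same conditional law of $Z_t$ given $S_{t-1}=s$, and hence the same conditional mean $\E\,G(\epsilon_t,s)$. After subtracting this mean, we have \eqref{eq:dates} with $M_0=0$, one component on each side, and the nonzero columns of $B(s)$ as the vectors $b_l$. A single curve is always separated, and both curves are normalized by the first coordinate. Propositions~\ref{prop:linear} and \ref{prop:shocks} show that the shock laws agree and that $G(\cdot,s)=\tilde G(\cdot,s)$ on their support. The law of $B(s)\eta_t$ follows by dividing Laplace transforms.

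These objects determine the joint law of $S_{t-1}$ and the shocked value of $Z_t$. This law is absolutely continuous with respect to its stationary counterpart. From then on, the shocked process follows the original transition kernel, which the data determine outside a null set of the stationary law. The kernel preserves absolute continuity with respect to that law, so the null set is almost surely never visited.
\end{proof}

\subsection{Proposition~\ref{prop:verify}}

\begin{proof}
(i) Let $F$ be the linear combination in question. For large $H$, a linear map sends $\gamma_j^H(e)$ to $(e,F(e))$. Given $b$, let $(\beta_1,\beta_2)$ be its image. If $\beta_1=0$, any $e_0$ works. Otherwise put $\beta=\beta_2/\beta_1$ and $f(e)=F(e)-\beta e$. It suffices to find $e_0$ such that $f(e_n)\to f(e_0)$ implies $e_n\to e_0$.

If $F$ is strictly convex, then $f$ either has a unique minimizer, which works, or is strictly monotone, and any point works. If $F(e)=\max(0,e)$, note that $0$ is interior to $I_j$. Take $e_0>0$ if $\beta\le0$, $e_0=0$ if $0<\beta<1$, and $e_0<0$ if $\beta\ge1$.

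(ii) For large $H$, the truncated coefficient sequences are linearly independent. The slope set of $\gamma_j^H$ lies in the span of those with index $j$, and the sum of these spans is direct.

(iii) Let $[e,e']$ denote the divided difference functional, read as the derivative when $e=e'$. Consider tuples $\lambda=(\lambda_1,\dots,\lambda_m)$ of the form
\[
\lambda_j=\alpha_j[e_{j1},e_{j2}]+\beta_j[e_{j3},e_{j4}],\qquad\sum_j(\alpha_j^2+\beta_j^2)=1 .
\]
They are described by $6m-1$ parameters. By Hermite interpolation, a nonzero $\lambda_j$ is nonzero on at least one of $e$, $e^2$, $e^3$.

For $\lambda\ne0$, the condition $\sum_j\lambda_j(\gamma_j^H)=0$ thus imposes one nontrivial affine equation on the $3m$ polynomial coefficients of each selected pair. These equations depend in a Lipschitz way on the parameters, since the responses are $C^2$. Locally, each can be solved for one coefficient. The coefficient vectors that admit a solution $\lambda\ne0$ are therefore covered by countably many Lipschitz images of sets of dimension
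\[
(6m-1)+6m(3m-1)=18m^2-1 .
\]
They form a null set in $\R^{18m^2}$, and this null set depends only on the selected responses.

Outside it, $\sum_j\lambda_j(\gamma_j^H)=0$ forces every $\lambda_j$ to be zero. Every slope of a $C^2$ curve on a compact interval is a divided difference, so the curves are separated. It also follows that no two distinct chords of one curve are parallel. Given $b$, choose a point $e_0$ that is not an endpoint of a chord parallel to $b$. The line $\gamma_j^H(e_0)+\R b$ then meets the curve only once, and compactness of $I_j$ gives strict nonlinearity.
\end{proof}

\subsection{Theorem~\ref{thm:est}}

\begin{proof}
We first check continuity. Let $\theta_i\to\theta$. By Skorokhod's representation, we may take the shocks to converge almost surely. The response functions converge pointwise and have common Lipschitz constants, so they converge locally uniformly. The terms of \eqref{eq:model} with lag $h>T$ in the nonlinear part have $L^1$ norm at most $C\sum_{h>T}\ell_h$, uniformly on $\Theta$. Hence the finite-dimensional laws of $\{Z_t\}$ converge, and $\|c(\theta_i)-c(\theta)\|_*\to0$ by dominated convergence. In particular, $\hat\theta_n$ exists.

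The integrand in \eqref{eq:irf} is bounded by $D\ell_h$ and is $\ell_h$-Lipschitz in $\delta$. So $\IRF_{k,h}(\delta;\theta_i)\to\IRF_{k,h}(\delta;\theta)$ for each $\delta$, and therefore uniformly in $|\delta|\le D$. As $\sum_h\ell_h<\infty$, the sum over $h$ of the uniform errors tends to zero as well. Thus the loss in the theorem is a continuous function on $\Theta$.

By the ergodic theorem, Fubini's theorem and dominated convergence, $\|\hat c-c(\theta_0)\|_*\to0$ almost surely. By the definition of $\hat\theta_n$,
\[
\|c(\hat\theta_n)-c(\theta_0)\|_*\le2\,\|\hat c-c(\theta_0)\|_*\to0 .
\]
Every limit point of $\{\hat\theta_n\}$ therefore gives $\{Z_t\}$ the same law as $\theta_0$. By Theorem~\ref{thm:main}, one of its shocks has the law of $\epsilon_j$ and the same response functions on $I_j$. The loss vanishes at every such limit point, and compactness of $\Theta$ completes the proof.
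\end{proof}

\end{document}
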